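# Sharp Step-size Limits and Cycles for the Single-call Polyak Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the step-size condition of the single-call Polyak extragradient method (SPolyakEG) can be relaxed. For monotone $L$-Lipschitz operators, a constant step $\gamma$ guarantees the delayed critical condition if and only if $\gamma L\le\nu_*=0.4377\ldots$. For every $\gamma L>1/\sqrt3$ we construct a finite-dimensional strongly monotone problem on which SPolyakEG, with its Polyak step left unclipped as originally stated, runs around a cycle. The cycle can be made to pass the local Lipschitz test between consecutive queries with any tolerance above $\nu_*$. Hence $\nu_*$ is also the largest tolerance for which this test guarantees convergence in all dimensions.

**Keywords:** Extragradient methods; Polyak step-sizes; single-call methods; counterexamples; operator interpolation

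**Mathematics Subject Classification** 65K15, 47H05, 90C33

## 1 Introduction

Many saddle-point and equilibrium problems reduce to solving $F(x)=0$ for a monotone $L$-Lipschitz operator $F$. The extragradient method [3] uses two evaluations of $F$ per iteration. Popov's method [4] saves one of them by recycling the previous value, at the price of a shorter step. For affine equations its sharp step-size bound is $1/(\sqrt3L)$, attained by a rotation [5].

The correction step can also be chosen by projecting onto a separating hyperplane [6]. Yoon, Choudhury, Greenberg and Loizou [2] interpret this as a Polyak step and analyze the resulting two-call method under a critical condition. Li [1] introduced the single-call version SPolyakEG. A related single-call projection and contraction scheme appears in [7].

The rates in [1] rest on a *delayed critical condition*, which is verified there for constant steps satisfying
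$$\gamma L\le\max_{0<A<1}\frac{A(1-A)}{3-A}=5-2\sqrt6\approx0.101 .$$
Whether this bound is tight is left undecided in [1], and the experiments there use larger steps. Rotations do not give a divergent example, since for skew linear operators no SPolyakEG step increases the distance to a solution. We therefore ask:

> How large can the step be before the delayed critical condition fails, and can the method itself fail once the condition is lost?

Our answers involve the constant $\nu_*=0.4377\ldots$ defined in (4).

- **The exact range of the condition.** It holds whenever $\gamma L\le\nu_*$. For every larger step it fails on a strongly monotone problem in the plane (Theorems 4.1 and 5.3).
- **Cycles.** For every $\gamma L>1/\sqrt3$, Algorithm 1 of [1] cycles on a finite-dimensional strongly monotone problem. Exactly one Polyak step per period is negative (Theorem 5.4). This is our main result.
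- **The exact tolerance of the local test.** The local Lipschitz test with tolerance $\nu$ and steps bounded away from zero guarantees convergence on all solvable monotone Lipschitz problems if and only if $\nu\le\nu_*$. The corresponding self-adaptive rule converges for $\nu<\nu_*$ and can cycle for $\nu>\nu_*$ (Corollary 5.5).
- **Complementary guarantees.** On the same problems, constant steps converge for $\gamma L\le1/2$. If negative Polyak steps are replaced by zero, they converge for $\gamma L<1$ (Theorem 4.3).

We do not decide convergence of the unclipped method for constant steps with $1/2<\gamma L\le1/\sqrt3$.

Building counterexamples by interpolating a cycle is the approach of Goujaud, Dieuleveut and Taylor [9]. Pairwise monotonicity and Lipschitz inequalities do not suffice for interpolation [8], so we use a stronger pairwise inequality. Our accumulation of small gains over many time scales resembles the lower bounds of Harvey, Liaw, Plan and Randhawa [10]. The potential in Theorem 4.3 comes from the analysis of Popov's method in [11]; see also [12].

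## 2 Preliminaries

We seek a zero of $F:\mathbb R^d\to\mathbb R^d$ and assume that a zero $x_\star$ exists.

**Definition 2.1.** The operator $F$ is *$L$-Lipschitz* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$. It is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$ with $\mu=0$, and *strongly monotone* if this holds with some $\mu>0$.

A strongly monotone Lipschitz operator has exactly one zero. Complex spaces are regarded as real ones, with $\langle a,b\rangle=\operatorname{Re}\sum_j a_j\bar b_j$.

A *block of type $(\sigma,\kappa)$* is a Euclidean space, complex if $\sigma\ne0$, with the quadratic form
$$q(y,g)=\langle g,y\rangle-\kappa\|g-i\sigma y\|^2 .$$
On an orthogonal sum of blocks, $q$ denotes the sum of these forms. The next lemma is a weighted form of the standard reduction of cocoercive interpolation to Kirszbraun's theorem; see [8].

**Lemma 2.2 (Interpolation).** Suppose that every block satisfies $|\sigma|<h$ and $\kappa\ge h/(h^2-\sigma^2)$. Let finitely many pairs $p_k=(y_k,g_k)$ satisfy $q(p_k-p_l)>0$ for $k\ne l$. Then some strongly monotone $h$-Lipschitz operator $F$ satisfies $F(y_k)=g_k$ for all $k$.

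*Proof.* Blockwise, put $Y=y/(2\sqrt\kappa)$ and $Z=\sqrt\kappa\,(g-i\sigma y)-Y$. Then $q=\|Y\|^2-\|Z\|^2$, so the map $Y_k\mapsto Z_k$ is Lipschitz with a constant $\vartheta<1$. By Kirszbraun's theorem [13], a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant.

Undoing the change of variables gives an interpolating operator $F$ whose increments $(y,g)$ satisfy
$$\langle g,y\rangle\ge q(y,g)\ge(1-\vartheta^2)\|Y\|^2 .$$
Thus $F$ is strongly monotone. In each block, with $B=g-i\sigma y$,
$$h^2\|y\|^2-\|g\|^2-2h\,q(y,g)=(h^2-\sigma^2)\|y\|^2-2\langle B,(h+i\sigma)y\rangle+(2h\kappa-1)\|B\|^2 .$$
The right side is nonnegative because $(h^2-\sigma^2)(2h\kappa-1)\ge h^2+\sigma^2$. Summing over the blocks gives $\|g\|\le h\|y\|$. ∎

## 3 The SPolyakEG algorithm and the local step-size test

### 3.1 The algorithm

We write $y_k$ for the extrapolated point $\hat x_k$ of [1], and put $y_{-1}=x_0$ and $g_k=F(y_k)$. Algorithm 1 of [1] is
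$$y_k=x_k-\gamma_kg_{k-1},\qquad \alpha_k=\gamma_k\frac{\langle g_k,g_{k-1}\rangle}{\|g_k\|^2},\qquad x_{k+1}=x_k-\alpha_kg_k .\tag{SPolyakEG}$$
It stops at a solution if some $g_k=0$, and we count this as convergence. A constant step can be normalized to $\gamma=1$ by replacing $F$ with $\gamma F$.

Put $s_k=x_k-x_{k+1}$ and $d_k=g_k-g_{k-1}$. Let $e_k=g_{k-1}-(\alpha_k/\gamma_k)g_k$ be the component of $g_{k-1}$ orthogonal to $g_k$, with $e_{-1}=0$ and $\gamma_{-1}=\gamma_0$. Then $\|e_k\|\le\min\{\|d_k\|,\|g_{k-1}\|\}$, and
$$x_{k+1}=y_k+\gamma_ke_k,\qquad \|y_{k+1}-y_k\|^2=\gamma_k^2\|e_k\|^2+\gamma_{k+1}^2\|g_k\|^2,\tag{1}$$
$$\|x_{k+1}-x_\star\|^2=\|x_k-x_\star\|^2-\|s_k\|^2-2\alpha_k\langle g_k,y_k-x_\star\rangle.\tag{2}$$

### 3.2 Conditions on the extrapolation step

The *delayed critical condition* requires $\|d_k\|\le A\|g_{k-1}\|$ for all $k$, with a fixed $A<1$. Its verification in [1] uses Lipschitz continuity only between consecutive queries. This suggests the *local test*
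$$\max\{\gamma_{k-1},\gamma_k\}\,\|g_k-g_{k-1}\|\le\nu\|y_k-y_{k-1}\|,\qquad k\ge0,\tag{T$_\nu$}$$
which holds whenever all $\gamma_kL\le\nu$. The associated self-adaptive rule, of a kind common for single-call methods [5, 14], is
$$\gamma_{k+1}=\min\Big\{\gamma_k,\ \nu\frac{\|y_k-y_{k-1}\|}{\|g_k-g_{k-1}\|}\Big\},\tag{3}$$
where the quotient is $+\infty$ if $g_k=g_{k-1}$. Finally, define
$$\varphi(A)=\frac{A(1-A^2)}{\sqrt{1-A^2+A^4}},\qquad \nu_*=\max_{0\le A\le1}\varphi(A)=0.43772\ldots\tag{4}$$
The maximizer is $A_*=0.6009\ldots$, whose square is the real root of $u^3-u^2+3u-1$. In particular $5.21<\nu_*^{-2}<5.23$.

## 4 Convergence analysis

### 4.1 A sufficient condition for the delayed critical condition

**Theorem 4.1.** Let $0<A<1$. If (T$_\nu$) holds with $\nu\le\varphi(A)$, then the delayed critical condition holds with constant $A$, and $\alpha_k\ge\gamma_k/(1+A)$. If moreover $F$ is monotone and Lipschitz and $\inf_k\gamma_k>0$, then $x_k$ converges to a zero of $F$.

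*Proof.* Put $t_A=A/(1-A^2)$, so that $\varphi(A)^2(1+t_A^2)=A^2$. The test and (1) give
$$\|d_k\|^2\le\varphi(A)^2\big(\|g_{k-1}\|^2+\|e_{k-1}\|^2\big).\tag{5}$$
Suppose that $\|e_{k-1}\|\le t_A\|g_{k-1}\|$, as is true for $k=0$. Then (5) gives $\|d_k\|\le A\|g_{k-1}\|$. With $c=\alpha_k/\gamma_k$ and $t=\|e_k\|/\|g_k\|$, this reads $(c-1)^2+t^2\le A^2(c^2+t^2)$, or
$$\Big(c-\frac1{1-A^2}\Big)^2+t^2\le t_A^2 .$$
Hence $t\le t_A$ and $c\ge1/(1+A)$, which completes the induction.

For monotone $F$, identity (2) now shows that the distance to each zero is nonincreasing and that $\sum\gamma_k^2\|g_k\|^2<\infty$. So $(x_k)$ has a cluster point, this point is a zero, and the whole sequence converges to it. ∎

With $\gamma=\nu_*/L$, summing (2) gives
$$\min_{k\le K}\|g_k\|^2\le \frac{13.4\,L^2\|x_0-x_\star\|^2}{K+1}.$$
With the constant steps allowed in [1], the corresponding constant there exceeds $220$.

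### 4.2 Convergence without the delayed critical condition

**Theorem 4.2.** Let $F$ be monotone and Lipschitz. For $0<\nu<\nu_*$ and any $\gamma_0>0$, SPolyakEG with rule (3) converges to a zero of $F$.

*Proof.* The steps decrease to a limit that is at least $\min\{\gamma_0,\nu/L\}$. The test at index $k$ holds with tolerance $\nu\gamma_{k-1}/\gamma_{k+1}$, so (5) holds with $A=A_*$ for all large $k$.

If $\|e_{k-1}\|\le t_A\|g_{k-1}\|$ for one such $k$, the proof of Theorem 4.1 applies from that index on. Otherwise $D_k=\|g_k\|^2+\|e_k\|^2$ eventually satisfies
$$D_k\le(1+t_A^{-2})\|d_k\|^2\le(1+t_A^{-2})\nu_*^2D_{k-1}=(1-A_*^2)^2D_{k-1}.$$
Then $g_k\to0$ geometrically. Since $\|s_k\|\le\gamma_0\|g_{k-1}\|$, the iterates converge to a zero. ∎

**Theorem 4.3.** Let $F$ be monotone and $L$-Lipschitz, and let $\gamma_k\equiv\gamma$. Suppose that either

(a) $\gamma L\le1/2$, or

(b) $\gamma L<1$ and $\alpha_k$ is replaced by $\max\{\alpha_k,0\}$.

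Then $x_k$ converges to a zero, and $\gamma^2\sum_{k\ge0}\|g_k\|^2\le C\|x_0-x_\star\|^2$. Here $C$ is an absolute constant in (a), and $C=4/(1-\gamma L)^2$ in (b).

*Proof.* Take $\gamma=1$ and put $\rho=\|x_0-x_\star\|$. In both cases $\|d_0\|\le\rho$ and $\|d_{k+1}\|\le L(\|s_k\|+\|d_k\|)$. From $\|g_k\|^2=\langle g_k,g_{k-1}\rangle+\langle g_k,d_k\rangle$ we also get $\|g_k\|\le\|s_k\|+\|d_k\|$. Therefore
$$\|(g_k)\|_{\ell^2}\le\frac{\|(s_k)\|_{\ell^2}+\rho}{1-L}.\tag{6}$$
In case (b), identity (2) gives $\|(s_k)\|_{\ell^2}\le\rho$, and convergence follows as in Theorem 4.1.

In case (a), put $f_k=F(x_k)$ and $V_k=\|f_k\|^2+\|f_k-g_{k-1}\|^2\ge\frac12\|g_{k-1}\|^2$. By (1), $\|f_{k+1}-g_k\|\le\frac12\|e_k\|$.

If $\alpha_k\ge0$, monotonicity gives $\langle f_{k+1}-f_k,g_k\rangle\le0$. Hence
$$V_{k+1}\le\|f_k\|^2-\|f_k-g_k\|^2+\tfrac12\|d_k\|^2\le V_k .$$
If $\alpha_k<0$, then $\|g_k\|^2+\|g_{k-1}\|^2\le\|d_k\|^2\le\frac14(\|g_{k-1}\|^2+\|e_{k-1}\|^2)$. This forces $k\ge1$ and $4\|g_k\|^2+3\|g_{k-1}\|^2\le\|g_{k-2}\|^2\le2V_{k-1}$. Hence
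$$V_{k+1}\le\big(\|g_k\|+\tfrac12\|g_{k-1}\|\big)^2+\tfrac14\|g_{k-1}\|^2\le\tfrac32\|g_k\|^2+\|g_{k-1}\|^2\le\tfrac34V_{k-1}.$$
By induction $V_k\le(3/4)^{n_k/2}V_0$, where $n_k$ counts the negative steps before index $k$. As $\|s_k\|^2\le2V_k$ and $V_0\le\rho^2$, the negative steps have total length $O(\rho)$.

By (2), the other steps do not increase the distance to any zero. Each such distance therefore converges, and $\sum\|s_k\|^2=O(\rho^2)$. Now (6) gives the bound, and convergence follows as before. ∎

## 5 Counterexamples

Throughout this section $\gamma=1$. An *orbit* is a two-sided sequence satisfying the three equations (SPolyakEG) with $g_k\neq0$ and $\alpha_k\ne0$, without reference to an operator. Any sequence $(x_k)$ with $\langle s_k,s_{k+1}\rangle\ne0$ for all $k$ determines a unique orbit, namely
$$\alpha_k=\frac{\langle s_k,s_{k+1}\rangle}{\|s_{k+1}\|^2},\qquad g_k=\frac{s_k}{\alpha_k},\qquad y_k=x_k-g_{k-1}.\tag{7}$$

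### 5.1 An orbit with one negative step

We work in $\mathbb R\oplus\mathbb C$, with block types $(0,2)$ and $(\frac15,2)$. For $w=c+it$ with $c>1$, the orbit $x_k=w^{-k}$ in $\mathbb C$ has $\alpha_k=c$ and $y_k=n(w)g_k$, where
$$n(w)=\frac{w(1-it)}{w-1}=\frac{c(c-1)-it\,(1+c(c-1)+t^2)}{(c-1)^2+t^2}.$$
Call $w$ *admissible* if $|n(w)|\ge1/\nu_*$ and $q(n(w),1)>0$. For $n=R-iT$,
$$q(n,1)=R+\tfrac45T-\tfrac2{25}(R^2+T^2)-2.\tag{8}$$

**Lemma 5.1.** The points $w_-=\frac{25}9+\frac43i$ and $w_+=\frac{25}{16}+\frac34i$ are joined to $\frac43$ by paths of admissible points with $\operatorname{Re}w\ge\frac43$.

*Proof.* First consider the arc $w=(1+ia)/(1-a^2)$ for $\frac12\le a\le(\sqrt{73}-3)/8$. It starts at $\frac43+\frac23i$, and its height increases to $\frac43$. On this arc
$$|n|=\frac1{\varphi(a)}\ge\frac1{\nu_*},\qquad R=\frac1{1+a^2}\in[0.675,0.8],\qquad T=\frac{1+a^4}{a(1-a^4)}\in(0,5).$$
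Expression (8) increases with $T<5$, and $T\ge\sqrt{5.21-R^2}$. So $q(n,1)\ge R+\frac45\sqrt{5.21-R^2}-2.4168$. This bound increases with $R\le0.8$ and exceeds $0.002$ at $R=0.675$. The arc is therefore admissible.

Next consider $w=\frac43+it$ for $0\le t\le\frac23$. Here $|n|^{-2}=(\frac19+t^2)/((\frac{16}9+t^2)(1+t^2))$ increases with $t$, so it is at most its value at the start of the arc. Also
$$|w-1|^2q(n,1)=\tfrac2{25}+\tfrac{52}{45}t-\tfrac{20}9t^2+\tfrac45t^3-\tfrac2{25}t^4$$
is concave on $[0,\frac23]$ and positive at both ends. This segment is admissible too.

Finally, $n(w_\pm)=1-\frac{25}{12}i$, so $w_\pm$ are admissible. For fixed $t\in\{\frac34,\frac43\}$, both $|w-1|^2(\nu_*^2|n|^2-1)$ and $|w-1|^2q(n,1)$ are quadratics in $c$. Their leading coefficients $\nu_*^2(1+t^2)-1$ and $\frac45t-\frac2{25}(1+t^2)-1$ are negative. Hence the horizontal segments from the arc to $w_\pm$ are admissible. ∎

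**Lemma 5.2.** For every $\nu>\nu_*$ there is an orbit in $\mathbb R\oplus\mathbb C$, with $g_k=(\theta_k,\xi_k)$ and $p_k=(y_k,g_k)$, that has the following properties.

1. For $k\le5$, $g_k=((3/4)^k,0)$ and $x_{k+1}=y_k=4g_k$. For large $k$, $x_{k+1}=\frac34x_k\in\mathbb C$.
2. Exactly one step $\alpha_{k_*}$ is negative. Moreover $0\le\theta_k\le1$ for $k\ge0$, and $\theta_k=0$ for $k\ge k_*$.
3. $q(p_k-p_l)>0$ for all $k<l\le\infty$, where $p_\infty=0$.
4. $\|g_k-g_{k-1}\|<\nu\|y_k-y_{k-1}\|$ for all $k$.

*Proof.* We use three kinds of *model orbits*, together with their shifts and nonzero scalar multiples.

- (M1) $x_k=(3/4)^kx_0$ with $0\ne x_0\in\mathbb R\oplus\mathbb C$. Here $y_k=4g_k$.
- (M2) $x_k=w^{-k}\in\mathbb C$ with $w$ admissible.
- (M3) $x_k=(T_0+i)^{1-k}(u_{k-1}-iu_k)\in\mathbb C$, where $T_0=\frac{25}{12}$ and $u_k=(\frac43)^{1/2-k}-(\frac43)^{k-1/2}$.

In (M3), the relation $u_{k-1}+u_{k+1}=T_0u_k$ gives $s_k=T_0(T_0+i)^{-k}u_{k-1}$. Therefore
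$$\alpha_k=T_0u_{k-1}/u_k,\qquad g_k=(T_0+i)^{-k}u_k,\qquad y_k=(1-iT_0)g_k .$$
Only $\alpha_1$ is negative, and $x_k/x_{k+1}\to w_\pm$ as $k\to\pm\infty$. The $g_k$ are distinct, because no positive power of $25+12i$ is real.

In every model the $g_k$ are distinct and nonzero, and $y_k=ng_k$ for a constant $n$. This constant satisfies $|n|\ge1/\nu_*$, and $q(ng,g)>0$ for $g\ne0$. So every model has properties 3 and 4.

We now join the models slowly. Fix a large integer $M$. For $k\le3M$ put
$$x_k=\tfrac{16}3(\tfrac34)^k(\cos\psi_k,\sin\psi_k),$$
where $\psi_k=0$ for $k\le M$, $\psi_k=\pi/2$ for $k\ge2M$, and $\psi_k$ is linear in between. Continue in $\mathbb C$ by prescribing the ratios $x_k/x_{k+1}$ in four stages:

- they follow an admissible path from $\frac43$ to $w_-$ in $M$ equal parameter increments;
- they copy the ratios of (M3) with indices $-M,\dots,M$;
- they follow an admissible path from $w_+$ to $\frac43$ in $M$ equal parameter increments;
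- they remain equal to $\frac43$.

Let $k_*$ correspond to index $1$ of (M3), and define the orbit by (7). All but a bounded number of the ratios have modulus at least $\frac43$. Hence $\|x_l\|\le C(3/4)^{l-k}\|x_k\|$ for $l\ge k$, with $C$ independent of $M$.

Let $M\to\infty$, with $k=k(M)$ arbitrary. Along a subsequence, $(x_{k+j}/\|x_k\|)_{j\in\mathbb Z}$ converges termwise to a model orbit. The limit is of kind (M3) if $k-k_*$ stays bounded. Otherwise the ratios and angles are asymptotically constant near $k$, and the limit is of kind (M1) or (M2).

Formulas (7) involve four consecutive points and are continuous at every model. Arguing by contradiction along subsequences, we obtain the following for large $M$ and all $k$: the orbit is defined, $\|p_k\|\le C\|x_k\|$, property 4 holds, and $\alpha_k<0$ exactly when $k=k_*$.

Suppose that property 3 fails for arbitrarily large $M$, at indices $k<l$. Divide by $\|x_k\|^2$ and pass to a subsequence on which $l-k$ is constant or tends to infinity. In the second case $p_l/\|x_k\|\to0$. Either way the limit contradicts property 3 for a model.

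Property 1 holds by construction. The real coordinate of $x_k$ is nonincreasing and vanishes for $k\ge2M$, so $\theta_k\ge0$, with equality for $k\ge2M$. Finally, $\theta_k=(3/4)^k$ for $k\le M-2$, and $\theta_k=O((3/4)^M)$ afterwards. This gives property 2. ∎

### 5.2 Failure of the delayed critical condition in the plane

**Theorem 5.3.** Let $\gamma L>\nu_*$. There are a strongly monotone $L$-Lipschitz operator on $\mathbb R^2$ and an initial point for which SPolyakEG with $\gamma_k\equiv\gamma$ takes a negative step. In particular, the delayed critical condition fails for every $A<1$.

*Proof.* Take the orbit above for $2M+1\le k\le k_*$, where it lies in $\mathbb C$, and put $m_k=g_k/y_k$. Let $M\to\infty$. The same subsequence argument shows that, uniformly in this range, $|m_k|\le\nu_*+o(1)$ and $\operatorname{Re}m_k$ is bounded below by a positive constant. For $k<k_*$ it also gives $m_{k+1}-m_k=o(1)$ and $|y_{k+1}|\le\frac45|y_k|$. The last bound uses $|u_j|\le|u_{j-1}|$ for $j\le1$ in (M3).

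Let $m$ be the piecewise linear function with $m(\log|y_k|)=m_k$, constant beyond the extreme nodes. Put $F(y)=m(\log|y|)\,y$ and $F(0)=0$. This map is Lipschitz, and almost everywhere its derivative differs from multiplication by $m(\log|y|)$ by at most $\sup|m'|=o(1)$. So $F$ is strongly monotone and $L$-Lipschitz for large $M$.

Since $x_{2M+2}=y_{2M+1}$, the algorithm started at this point follows the orbit through the negative step. ∎

### 5.3 A cycle on a strongly monotone problem

**Theorem 5.4.** Let $\gamma L>1/\sqrt3$ and $\nu>\nu_*$. There are a dimension $d$, a strongly monotone $L$-Lipschitz operator $F$ on $\mathbb R^d$, and a point $x_0$ for which SPolyakEG with $\gamma_k\equiv\gamma$ behaves as follows.

1. The sequence $(x_k,y_k)_{k\ge1}$ is periodic, $x_k$ does not converge, and $\inf_k\|F(y_k)\|>0$.
2. Exactly one Polyak step per period is negative.
3. The test (T$_\nu$) holds at every iteration.

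The cycle is an orthogonal sum of three loops. In the first, the residual grows slowly and is then brought down along the orbit of Lemma 5.2. The second spirals inward around a large circle, and the negative step restores its radius. The third is a small fast oscillation that makes all interpolation inequalities strict. That oscillation is the source of the number $1/\sqrt3$.

*Proof.* Put $h=\gamma L$ and normalize $\gamma=1$. We use blocks of types $(0,2)$, $(\frac15,2)$ and $(-1/\sqrt3,\,h/(h^2-\frac13))$. All three satisfy the hypothesis of Lemma 2.2.

At first we treat the steps $\alpha_k$ as free parameters. Any sequence $(x_k)$ then defines
$$g_k=(x_k-x_{k+1})/\alpha_k,\qquad y_k=x_k-g_{k-1},\qquad p_k=(y_k,g_k).$$
We call $q(p_k-p_l)$ its *pair values*. Pair values add under orthogonal sums. In Step 5 we choose the $\alpha_k$ so that the sum of the three loops is an orbit.

Fix the orbit of Lemma 5.2, and denote its steps, pairs and residuals by $\bar\alpha_k$, $\bar p_k$ and $b_k=(\theta_k,\xi_k)$. **Redefine $b_k=(1,0)$ for $k<0$.** Choose $k_1>k_*+1$ such that $b_k=\frac34b_{k-1}\in\mathbb C$ for $k\ge k_1$.

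We choose small positive numbers $\eta,v,r$ and large integers $J,N$, in this order, with $N$ even. Constants $C$ and $O(\cdot)$ depend only on $h$ and the fixed orbit. The symbol $o(1)$ refers to $N\to\infty$ with the other parameters fixed. Put
$$\beta_k=\frac{v^2+\langle b_k,b_{k-1}\rangle}{v^2+\|b_k\|^2},\qquad I=\{-N/2,\dots,N/2-1\},\qquad \mathcal B=\prod_{k\in I}[\beta_k-\eta,\beta_k+\eta].$$
Then $\beta_k=1$ for $k\le0$ and $\beta_k\in[1,\frac43]$ for $k\ge k_1$. For each $k\ge1$, $\beta_k\to\bar\alpha_k$ as $v\to0$. So for $\alpha\in\mathcal B$ the numbers $|\alpha_k|$ are bounded above and away from zero, and only $\alpha_{k_*}$ is negative. All estimates below are uniform in $\alpha\in\mathcal B$.

Once $v$ is fixed, choose $k_2>k_1$ with $|\beta_k-1|\le\eta$ for $k\ge k_2$, and put $\mathcal E=\{1,\dots,k_2\}$.

**Step 1: perturbing the orbit.** For the nonperiodic sequences in Steps 1 and 2, set $\alpha_k=\beta_k$ outside $I$. Define
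$$\chi_k=\sum_{j\ge k}\alpha_j\theta_j,\qquad \zeta_k=\sum_{j\ge k}\alpha_j\xi_j\ \ (k\ge2),\qquad \zeta_k=0\ \ (k\le1).$$
The sequence $(\chi_k,\zeta_k)$ has $g_k=b_k$ for $k\ne1$, and $g_1=b_1-(0,\zeta_2/\alpha_1)$. By property 1 of Lemma 5.2, $\sum_{j\ge2}\bar\alpha_j\xi_j=0$. For small $v$, dominated convergence therefore gives $\zeta_2=O(\eta)$ and $\sup_{k\ge0}\|p_k-\bar p_k\|=O(\eta)$. The numbers $\chi_k\ge0$ are nonincreasing, and $\chi_1=4+O(\eta)\le5$.

We claim that for some $\delta>0$, independent of the small parameters,
$$q(p_k-p_l)\ge\delta(3/4)^{2k}\qquad(k\ge1,\ l\in\mathbb Z\cup\{\infty\},\ l\ne k).\tag{9}$$
There are three cases.

- If $0\le\min\{k,l\}\le k_1$, use property 3. The unperturbed values have a positive infimum because $\bar p_l\to0$.
- If $l<0$, the pair value exceeds that for $l=0$ by $(\chi_l-\chi_0)(1-\theta_k)\ge0$.
- If $k,l>k_1$, use $y_j-y_{j+1}=(\alpha_j-\frac13)b_j$ and $g_j-g_{j+1}=b_j/4$ for $j\ge k_1$. These give $y_k-y_l=n(g_k-g_l)$ with a real $n\in[2.6,4.1]$. On that interval (8) is bounded below by a positive constant, and $\|g_k-g_l\|\ge\|b_k\|/4$.

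Let $P_{kl}$ be the pair values of the real sequence $(\chi_k)$ alone. For $k,l\le0$ we have $P_{kl}=0$ and $P_{k\infty}=\chi_k-3>0$. For $l>k_2$ and any $k$ we have $P_{kl}=P_{k\infty}$. The pair values of $(\zeta_k)$ alone are nonnegative when $k,l\notin\mathcal E$.

**Step 2: the first loop.** We replace the real coordinate by a sum of curves that start at rest. Let $\Psi(s)\in L^2(\mathbb R)$ be the function $u\mapsto(2/\pi)^{1/4}e^{-(u-s)^2}$. The curve $\Psi$ has bounded derivatives, and
$$\|\Psi\|=\|\Psi'\|=1,\qquad \langle\Psi'(s),\Psi(t)\rangle=(t-s)e^{-(s-t)^2/2}.$$
For an integer $\ell\ge1$ and $s\ge0$ put
$$\Gamma_\ell(s)=\ell\,H(s/\ell^2)\,\Psi(s/\ell),\qquad H(u)=\min\{1+5u,\ \max\{12-6u,0\}\}.$$
Consider the sequence $x_k=\Gamma_\ell(\chi_k)$ with the form of type $(0,2)$. It has $p_k=0$ for $k\le-4\ell^2$, and it has three further properties.

*(i) For all $k,l$ and $\ell$, we have $\|g_k\|\le C$ and $q(p_k-p_l)\ge-C$.*

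Indeed, with $H_k=H(\chi_k/\ell^2)$,
$$g_k=\theta_kH_k\Psi'(\chi_k/\ell)+O(1/\ell),\qquad y_k=\ell H_k\Psi(\chi_k/\ell)+O(1).$$
Consequently
$$q(p_k-p_l)=H_kH_l(\theta_k-\theta_l)(\chi_k-\chi_l)e^{-(\chi_k-\chi_l)^2/(2\ell^2)}+O(1).$$
The product $(\theta_k-\theta_l)(\chi_k-\chi_l)$ is nonnegative if $\min\{k,l\}\le0$, and it is bounded otherwise.

*(ii) Fix $N'$ and let $\ell\to\infty$. Uniformly for $k,l\ge-N'$, we have $g_k\to\theta_k\Psi'(0)$ and $q(p_k-p_l)\to P_{kl}$.*

This holds because $\Gamma_\ell(s)-\Gamma_\ell(0)\to s\Psi'(0)$ uniformly on bounded sets.

*(iii) In the same regime, $q(p_k)$ converges uniformly to a limit that is at least $P_{k\infty}$ for $k\ge1$ and is positive for $k\le0$.*

To see this, combine $\|\Gamma_\ell(s)\|^2-\ell^2\to10s$ with the identity
$$\langle g_k,x_k\rangle=\frac{\|x_k\|^2-\|x_{k+1}\|^2}{2\alpha_k}+\frac{\alpha_k}2\|g_k\|^2 .$$
The limit is $\theta_k(5+\frac12\alpha_k\theta_k-\theta_{k-1}-2\theta_k)$, whereas $P_{k\infty}=\theta_k(\chi_k-\theta_{k-1}-2\theta_k)$. Now use $\alpha_k\theta_k\ge0$, and $\chi_k\le5$ for $k\ge1$.

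Set $N_0=1$. For $j=1,\dots,J$, choose $\ell_j$ so that the errors in (ii) and (iii) with $N'=N_{j-1}$ are at most $1/J$, and so that $N_j:=4\ell_j^2>N_{j-1}+1$. Say that an index $k$ is *intermediate* for curve $j$ if $-N_j<k<-N_{j-1}$. Each index is intermediate for at most one curve.

Let $\lambda_k=1$ for $k\le k_2+1$, and let $\lambda_k$ then decrease linearly to $0$ at $k=N/2$. The first loop is the $N$-periodic extension of
$$k\mapsto\big(J^{-1/2}\lambda_k\Gamma_{\ell_1}(\chi_k),\ \dots,\ J^{-1/2}\lambda_k\Gamma_{\ell_J}(\chi_k),\ \zeta_k\big),\qquad k\in I.$$
From now on $\alpha$ is also extended periodically. Closing up the last coordinate changes its pairs by $o(1)$.

For $k_2<l<N/2$, the unscaled pair of curve $j$ is $(\lambda_l\Gamma_{\ell_j}(0),0)+o(1)$. In a block with $\sigma=0$, the form $q$ is affine in $y$. So, up to $o(1)$, a pair value with such an index is a convex combination of the values with $(\Gamma_{\ell_j}(0),0)$ and with $(0,0)$. Both are covered by (i)–(iii).

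Given $k\ne l$ in $I$, apply (i) to the at most two curves for which $k$ or $l$ is intermediate. Each of them has weight $1/J$. Apply (ii) and (iii) to all other curves. Since the last coordinate has $p_l=0=p_\infty$ for $l\le0$, Step 1 shows that the pair values of the first loop satisfy
$$Q^{(1)}_{kl}\ge-\frac CJ-o(1)+\begin{cases}\delta(3/4)^{2k},&k\in\mathcal E,\\0,&k,l\notin\mathcal E.\end{cases}\tag{10}$$

**Step 3: the second loop.** This loop lies in $\mathbb C$, with type $(0,2)$. Put $\omega=2\pi/\sum_{k\in I}\alpha_k$, so that $0<\omega=o(1)$. For $k_*<k\le k_*+N$ let
$$t_k=\sum_{k_*<j<k}\alpha_j,\qquad z_k=e^{i\omega t_k},\qquad x_k=v\,(1/\omega-3\omega t_k)\,z_k,$$
and extend periodically. Then $z_{k+1}=e^{i\omega\alpha_k}z_k$ and $y_k=vz_k/\omega+O(v)$ for all $k$. Taylor expansion gives
$$g_k+i\omega y_k=\begin{cases}v\omega(2+\alpha_k/2)z_k+O(v\omega^2),&k\not\equiv k_*,\,k_*+1,\\ (-6\pi/\alpha_{k_*})\,vz_k+O(v\omega),&k\equiv k_*,\\ O(v\omega),&k\equiv k_*+1.\end{cases}$$
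For the first line, use $g_k=-i\omega x_k+v\omega(3+\alpha_k/2)z_k+O(v\omega^2)$ and $g_{k-1}=-ivz_k+O(v\omega)$.

The skew term $-i\omega y$ does not contribute to $\langle g_k-g_l,y_k-y_l\rangle$. For indices in $I$ other than $k_*$ and $k_*+1$, we therefore get
$$Q^{(2)}_{kl}=\tfrac14v^2(\alpha_k+\alpha_l)|z_k-z_l|^2+O(v^2\omega)\ge-o(1).\tag{11}$$
The radial term at $k_*$ contributes $(-6\pi/\alpha_{k_*})(v^2/\omega)\langle z_{k_*},z_{k_*}-z_l\rangle+O(v^2)$. Its main part is nonnegative precisely because $\alpha_{k_*}<0$. Hence
$$Q^{(2)}_{kl}\ge-Cv^2\qquad\text{for all }k,l.\tag{12}$$

**Step 4: the third loop.** Here we use the type $(-1/\sqrt3,\kappa)$ with $\kappa=h/(h^2-\frac13)$. If all steps equal $1$, the sequence $x_k=e^{ik\phi}$ has $y_k=(2-e^{-i\phi})x_k$ and $g_k=m(\phi)y_k$, where
$$m(\phi)=\frac{1-e^{i\phi}}{2-e^{-i\phi}},\qquad \operatorname{Re}m(\phi)=\frac{(1-\cos\phi)(1-2\cos\phi)}{5-4\cos\phi}.$$
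At $\phi=\pi/3$ we have $m=-i/\sqrt3$, and $\operatorname{Re}m$ has a positive derivative. Therefore $q(1,m)=\operatorname{Re}m-\kappa|m+i/\sqrt3|^2$ is positive on some nondegenerate compact interval $U$ just to the right of $\pi/3$.

Let $\Phi=U\cap\frac{2\pi}N\mathbb Z$. The third loop is
$$x_k=r|\Phi|^{-1/2}(e^{ik\phi})_{\phi\in\Phi},$$
except that $x_k=0$ for $k\equiv2,3,4$. This exception affects only pairs $p_k$ with $k\in\mathcal E$.

For large $N$, the mean of $|1-e^{ij\phi}|^2$ over $\Phi$ is bounded below by a positive constant, uniformly for $1\le j\le N/2$. Indeed, the mean of $e^{ij\phi}$ has modulus at most $N/(2j|\Phi|)=O(1/j)$. For each of the boundedly many remaining $j$, the mean of $|1-e^{ij\phi}|^2$ converges to a positive integral.

Thus, with unit steps, all pair values for distinct indices outside $\mathcal E$ are at least $2c_1r^2$, where $c_1>0$ depends only on $h$. For $k\notin\mathcal E$, the steps $\alpha_k$ and $\alpha_{k-1}$ are within $2\eta$ of $1$, which changes these values by $O(\eta r^2)$. For small $\eta$ we conclude that
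$$Q^{(3)}_{kl}\ge c_1r^2\quad(k\ne l,\ k,l\notin\mathcal E),\qquad Q^{(3)}_{kl}\ge-Cr^2\quad(\text{all }k,l).\tag{13}$$

**Step 5: closing the cycle.** From now on $x_k,y_k,g_k,p_k$ refer to the sum of the three loops. Choose $v^2$ small relative to $\delta(3/4)^{2k_1}$, then $r^2$ small relative to $\delta(3/4)^{2k_2}$, then $1/J$ small relative to $c_1r^2$, and finally $N$ large. By (10)–(13),
$$q(p_k-p_l)>0\qquad(k\ne l\text{ in }I,\ \alpha\in\mathcal B).\tag{14}$$

Write $\varepsilon=r+J^{-1/2}+o(1)$. This can be made arbitrarily small after $\eta$ and $v$ are fixed. The construction gives three estimates for $k\in I$.

- We have $v/2\le\|g_k\|\le C$.
- If $k\le0$, then $\|g_k-g_{k-1}\|=O(\varepsilon)$, by (i) and (ii).
- If $k\ge1$ and $j,j'\in\{k-2,k-1,k\}$, then
$$\langle g_j,g_{j'}\rangle=v^2+\langle b_j,b_{j'}\rangle+O(\varepsilon).\tag{15}$$
Here an error $O(v^2)$ must be added when $k_*\in\{j,j'\}$, and an error $O(\eta^2)$ when $j=j'=1$. The latter is quadratic because the correction to $b_1$ is orthogonal to $b_{-1},\dots,b_3$.

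The added errors occur only at fixed indices, where $b_k\neq0$. Consequently
$$\Big|\frac{\langle g_k,g_{k-1}\rangle}{\|g_k\|^2}-\beta_k\Big|\le C\big(\eta^2+v^2+\varepsilon/v^2\big)\le\eta\qquad(k\in I).$$
So $\alpha\mapsto(\langle g_k,g_{k-1}\rangle/\|g_k\|^2)_{k\in I}$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point. For this $\alpha$, the sum of the loops is an $N$-periodic orbit with exactly one negative step per period.

We now check (T$_\nu$) on this orbit. By (1), the test at index $k$ depends only on the Gram matrix of $g_{k-2},g_{k-1},g_k$. For $1\le k\le k_1$ it follows from (15) and the strict inequality in property 4 of Lemma 5.2. Redefining $b_{-1}$ does no harm here, since it leaves $e_0=0$. For every other $k\in I$,
$$\|g_k-g_{k-1}\|\le\tfrac14\|g_{k-1}\|+O(\varepsilon)\le\nu\|g_{k-1}\|\le\nu\|y_k-y_{k-1}\|.$$

**Step 6: the initial point.** The algorithm begins by evaluating $F$ at its initial point, so we need one more interpolation pair. For a small $\tau\ne0$ put
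$$p'=(x',g')=(x_4+\tau g_4,\ g_3+\tau g_4).$$
Suppose that $F$ interpolates $p'$ and all the $p_k$. Started at $x'$, the algorithm extrapolates to $x'-g'=y_4$, takes the step $\alpha_4+\tau$, and arrives at $x_5$. It then follows the cycle. The first test holds because $\|g_4-g'\|/\|g'\|$ is close to $\frac14$.

It remains to add $p'$ to (14). By (1), $x_4=y_3+e_3$, where $e_3=g_2-\alpha_3g_3$. This vector has no component in the two blocks with $\sigma\ne0$. By (15), the Gram matrix of $g_2,g_3,g_4$ is arbitrarily close to that of the planar vectors $(\theta_j,v)$, $j=2,3,4$. Hence $\|e_3\|=O(v)$, and $\langle g_4,e_3\rangle$ is arbitrarily close to
$$\frac{v^2(\theta_2-\theta_3)(\theta_4-\theta_3)}{v^2+\theta_3^2}<0 .$$
It follows that $q(p'-p_3)=\tau\langle g_4,e_3\rangle+O(\tau^2)>0$ for small $\tau<0$.

For $l\ne3$ and $\tau=0$,
$$q(p'-p_l)=q(p_3-p_l)+\langle g_3-g_l,e_3\rangle\ge\tfrac12\delta(3/4)^6-O(v)>0 .$$
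These finitely many strict inequalities persist for small $\tau$.

Finally, replace each copy of $L^2(\mathbb R)$ by the span of the finitely many vectors used in it. Lemma 2.2 then provides the required operator $F$. ∎

**Corollary 5.5.** Consider monotone Lipschitz operators that have a zero, in arbitrary finite dimension.

1. The conditions (T$_\nu$) and $\inf_k\gamma_k>0$ guarantee convergence of SPolyakEG if and only if $\nu\le\nu_*$.
2. With rule (3), SPolyakEG always converges if $0<\nu<\nu_*$. For every $\nu>\nu_*$ it can cycle, even on a strongly monotone problem.

*Proof.* Combine Theorems 4.1, 4.2 and 5.4. On the run in Theorem 5.4, rule (3) with $\gamma_0=\gamma$ never changes the step. ∎

### Comparison with the original analysis

Theorem 5.4 does not contradict [1], because the delayed critical condition fails at the negative step. Table 1 compares the guarantees.

**Table 1.** SPolyakEG on solvable monotone $L$-Lipschitz problems.

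| | Guaranteed in [1] | Guaranteed here | Counterexample here |
|---|---|---|---|
| Delayed critical condition, constant step | $\gamma L\le5-2\sqrt6$ | $\gamma L\le\nu_*$ | every $\gamma L>\nu_*$ |
| Residual rate $O(1/K)$, constant step | $\gamma L\le5-2\sqrt6$ | $\gamma L\le1/2$ | every $\gamma L>1/\sqrt3$ |
| Convergence under (T$_\nu$), $\inf\gamma_k>0$ | not treated | $\nu\le\nu_*$ | every $\nu>\nu_*$ |
| Convergence with rule (3) | not treated | $\nu<\nu_*$ | every $\nu>\nu_*$ |

## 6 Conclusion

The constant-step range for the delayed critical condition extends from $\gamma L\le5-2\sqrt6$ to $\gamma L\le\nu_*$, and no further. When steps are certified by the local test, the same constant is the exact limit for convergence. Beyond it, one negative Polyak step per period can undo the progress of all the other steps, even under strong monotonicity. The positive part of the step, which appears in the derivation in [1] but not in its Algorithm 1, removes this failure for all $\gamma L<1$.

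Our cycles have very large dimension and period, and we have not tried to reduce either. We have also not decided rule (3) at $\nu=\nu_*$, or the unclipped method for constant steps with $1/2<\gamma L\le1/\sqrt3$.
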